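# Automatic Radii Overfit: Linear Lower Bounds for Ball-Cover Classification of Noisy Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABACOC classifiers of De Rosa, Orabona and Cesa-Bianchi summarize a data stream by a set of balls. Their regret bound covers only the basic variant. The variants that did best in their experiments, AUTO and AUTO-ADJ, give each new ball a radius equal to its distance from the nearest center, and shrink that radius when the ball errs. We show that these variants have linear regret, even on i.i.d. streams with binary labels.

For every source with a density in $\mathbb R^d$ and every shrinking schedule that decreases to zero, AUTO is consistent if and only if the one-nearest-neighbour rule is. When it is inconsistent, it almost surely stores a constant fraction of the stream. Under polynomial schedules, AUTO-ADJ also has linear expected size and linear regret on sources that are regular of dimension $d$ and have label noise everywhere. For the published schedule and $d>8$, its constant-size version has linear regret whatever the budget. For AUTO, a single source on the unit interval defeats every nonincreasing schedule and every budget. Finally, we give a parameterless, mistake-driven cover with $O(T^{d/(d+2)})$ balls and regret $O(T^{(d+1)/(d+2)})$ on arbitrary streams of diameter one and metric dimension $d$.

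## I. Introduction

A nonparametric classifier for data streams must decide how quickly to refine its model. If it refines too slowly, it misses the shape of the decision boundary. If it refines too quickly, it fills the memory and bases each prediction on too few labels. Cross-validation is impractical on a stream, so one would like the data to set the pace.

De Rosa, Orabona and Cesa-Bianchi [1] proposed several ways of doing this with a cover of balls, each hosting a local classifier. Their algorithm BASE uses one radius for all balls. It has regret $O(T^{(d+1)/(d+2)})$ against Lipschitz classifiers on any stream of metric dimension $d$. Their algorithm AUTO chooses radii locally: a ball born at distance $R$ from the nearest center has radius $Rm^{-1/(2+\hat d)}$ after $m$ mistakes, with $\hat d=2$ by default. AUTO-ADJ also moves the centers by a K-means step, and AUTO-ADJ FIX adds random deletions to respect a budget. These three variants gave the best empirical results in [1], but were not analyzed.

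In this paper we ask whether the guarantee for BASE extends to them, perhaps with a worse exponent or a different shrinking schedule. For the published algorithms it does not, and for AUTO no change of schedule helps.

The reason is easiest to see on the line. Of two adjacent centers, the younger was born with a radius no larger than the gap between them. Once that radius has fallen below half of its initial value, part of the gap is nearer to the younger center and yet outside its ball. The older ball cannot cover this part, however large it is, because only the nearest center is consulted. Thus a bounded number of mistakes per ball opens a constant fraction of the space to new balls, and label noise supplies those mistakes. Balls are then created at a constant rate, and a constant fraction of the predictions rests on a single noisy label.

We make this argument work in every finite-dimensional normed space by a packing lemma for truncated Voronoi cells. It yields an exact description of the sources with a density on which AUTO, with a vanishing schedule, is consistent (Theorem 1). It also yields a threshold at $1/2$ for general schedules, which is sharp on the line (Theorem 3). Moving centers break the packing lemma. We handle them, for polynomial schedules and regular noisy sources, by a separate argument about balls that noise pins near their birthplace (Theorem 2). Shrinking on mistakes is itself sound: with a different rule for starting a ball, it attains the rate of BASE without any parameter (Theorem 4).

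Section II reviews earlier work and Section III fixes the setting. Section IV describes the algorithms and states the lower bounds, which are proved in Section V. Section VI presents the modified cover, and Section VII lists what remains open.

## II. Related Work

We know of no earlier analysis of the consistency or the size of the AUTO variants, although a related nearest-ball classifier has been used for open world recognition [2]. Three lines of work are close to ours.

**Ball covers with regret guarantees** go back to Hazan and Megiddo [3]. Kpotufe and Orabona [4] made them adapt to the dimension, and BASE derives from their method. Kuzborskij and Cesa-Bianchi [5] obtain locally adaptive and small-loss bounds with a hierarchy of covers. The minimax regret for $d\ge2$ is $T^{(d-1)/d}$ up to logarithmic factors, and is attained by chaining [6]. None of these methods sets the radius of a ball from its distance to a neighbour.

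**Nearest neighbour rules.** If $\eta$ is the regression function, the error of the 1-NN rule tends to $\mathbb E[2\eta(1-\eta)]$; see [7] and [8, Ch. 5]. The rule is therefore consistent exactly when $\eta\in\{0,\frac12,1\}$ almost everywhere. Its online behaviour without noise is studied in [9]. Majority votes over a net become consistent when the scale of the net is selected globally [10]. Bounding the number of large nearest-neighbour distances by a packing number, as we do repeatedly, is a classical device [11].

**Inconsistency of practical methods** has been shown for random forests on specially built distributions [12], and for Mondrian forests with a fixed lifetime [13]. In the other direction, Biau and Devroye [14] show that trees can be consistent even when every cell decides from its own data. Local decisions alone therefore do not explain our results.

## III. Problem Setting

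At each round $t$ the learner sees an instance $x_t$, predicts $\hat y_t\in\{0,1\}$, and then receives the label $y_t$. As in [1], the regret on a fixed stream is
$$R_L(T)=\sum_{t=1}^T\mathbb P(\hat y_t\ne y_t)-\inf_f\sum_{t=1}^T|f(x_t)-y_t|,$$
where $f$ ranges over the $L$-Lipschitz functions with values in $[0,1]$.

In the lower bounds, instances lie in a normed space and examples are drawn i.i.d. from a *source* $(\mu,\eta)$. Here $\mu$ is the law of $x_t$ and $\eta(x)=\mathbb P(y_t=1\mid x_t=x)$. Let $y^*$ be the Bayes classifier and $\ell^*=\mathbb E\min\{\eta,1-\eta\}$ its error. If $M_T$ is the number of mistakes in $T$ rounds, the *excess* is
$$\mathcal E_T=\mathbb EM_T-T\ell^*=\sum_{t=1}^T\mathbb E\Big[|2\eta(x_t)-1|\,\mathbb I\{\hat y_t\ne y^*(x_t)\}\Big].\tag{1}$$
A learner is *consistent* if $\mathcal E_T=o(T)$.

Linear excess implies linear regret. Indeed, Lipschitz functions are dense in $L^1(\mu)$, so for each $c>0$ some Lipschitz $f$ with values in $[0,1]$ has $\mathbb E|f(x_t)-y_t|\le\ell^*+c/2$. If $L$ is its Lipschitz constant and $\mathcal E_T\ge cT$, then $R_L(T)\ge cT/2$ on average, and hence on some individual stream.

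Write $\mathcal B(z,h)$ for a closed ball and $G^h$ for the closed $h$-neighbourhood of a set $G$. We call a source *regular and noisy, of dimension $d>0$*, if the following hold for some constants $C_S,A,\nu>0$.

- The measure $\mu$ is carried by a compact set $S$ of diameter at most 1. For each $\epsilon\in(0,1]$, the set $S$ is covered by at most $C_S\epsilon^{-d}$ balls of radius $\epsilon$.
- $\mu(\mathcal B(z,h))\le Ah^d$ for all $z$ and $h$.
- $\nu\le\eta\le1-\nu$ everywhere, and $\mu(\eta=\frac12)=0$.

The first condition is the metric dimension assumption of [1]. After rescaling, an example is any bounded density with bounded support in $\mathbb R^d$, labeled by any classifier whose labels are flipped with probability $\nu\in(0,\frac12)$.

## IV. Ball Covering with Automatic Radii

A *schedule* is a nonincreasing function $\phi:\{0,1,2,\dots\}\to(0,1]$. Each ball $s$ has a center $c_s$, a birth radius $R_s$, a mistake count $m_s$, an update count $u_s$ and a collection of labels. Its current radius is $R_s\phi(m_s)$.

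The published schedule is $\phi(m)=m^{-\alpha}$ for $m\ge1$, with $\alpha=1/(2+\hat d)$ and default value $\alpha=1/4$. We set $\phi(0)=1$, following the description of new balls in the text of [1].

> **Algorithm 1: AUTO and AUTO-ADJ, with schedule $\phi$ and budget $B\in\{2,3,\dots,\infty\}$**
>
> A ball starts with $m=0$, $u=1$ and the label of the example at its center.
>
> After round 1, predict $y_1$ up to the first round $\tau$ with $y_\tau\ne y_1$. Create two *initial* balls at $x_1$ and $x_\tau$, both with birth radius $\|x_1-x_\tau\|$. In each later round $t$:
>
> 1. Let $s$ be the ball whose center is nearest to $x_t$, the oldest in case of ties. Put $D_t=\|x_t-c_s\|$.
> 2. Predict the majority label of $s$, with any fixed rule for ties.
> 3. If $D_t\le R_s\phi(m_s)$, add $y_t$ to the labels of $s$. On a mistake, increase $m_s$ by one. On a correct prediction, AUTO-ADJ increases $u_s$ by one and then moves $c_s$ by $(x_t-c_s)/u_s$.
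> 4. Otherwise, create a ball at $x_t$ with birth radius $D_t$. If there were already $B$ balls, delete one of those, choosing $j$ with probability proportional to $m_j+1$.

We say that $s$ *serves* round $t$. In step 3 it *absorbs* the example, and in step 4 the round is a *birth*. Let $N_T$ be the number of balls created in $T$ rounds. Without a budget, that is when $B=\infty$, this is the model size. AUTO-ADJ with a finite budget is AUTO-ADJ FIX.

### A. The AUTO algorithm

Our first result needs no regularity of the density or of $\eta$.

> **Theorem 1.** Fix a norm on $\mathbb R^d$, a source whose instances have a density, and a schedule with $\phi(m)\to0$. Run AUTO without a budget.
>
> (a) If $\mu\big(\eta\notin\{0,\frac12,1\}\big)>0$, there is a constant $c>0$ such that, almost surely,
> $$\liminf_{T\to\infty}\frac{N_T}T\ge c\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{M_T}T\ge\ell^*+c.$$
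>
> (b) Otherwise, $M_T/T\to\ell^*$ almost surely.

Among sources with a density, AUTO is thus consistent exactly when 1-NN is. This holds however slowly the radii tend to zero.

### B. Ball adjustment and constant model size

Moving the centers might let a few balls cover the data well, and a budget tuned to $T$ might act as a regularizer. In the following cases, neither restores consistency.

> **Theorem 2.** Fix a regular noisy source of dimension $d$, and a schedule with $\phi(m)\le m^{-\alpha}$ for some $\alpha>0$ and all $m\ge1$. There are $c>0$ and $T_0$, independent of the budget, such that
> $$\mathbb EN_T\ge cT\qquad\text{and}\qquad\mathcal E_T\ge cT\qquad\text{for all }T\ge T_0$$
> in each of these cases:
>
> (i) AUTO with any budget;
>
> (ii) AUTO-ADJ without a budget;
>
> (iii) AUTO-ADJ with any budget, provided that $\alpha d>2$.

Cases (i) and (ii) cover every $\hat d\ge0$, including the true dimension. For the default schedule, case (iii) requires $d>8$.

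Our constants are small, and the theorem does not contradict the finite-sample comparisons in [1]. Linear growth does agree with the sub-sampling experiment reported there. Over a tenfold range of sampling rates, the plotted average size of AUTO-ADJ stays between about 13% and 17% of the examples it receives.

### C. Arbitrary schedules

For fixed centers we can also treat radii that do not tend to zero.

> **Theorem 3.** Run AUTO with any schedule $\phi$ and any budget.
>
> (a) Suppose that $\inf\phi<\frac12$, that the source is regular and noisy, and that $\mu$ is uniform on a ball of diameter 1 for a norm on $\mathbb R^d$. Then $\mathbb EN_T\ge cT$ and $\mathcal E_T\ge cT$ for all $T\ge T_0$.
>
> (b) Suppose that $\inf\phi\ge\frac12$, that $\mu$ is uniform on $[0,1]$, and that $\eta$ equals $\frac14,\frac34,\frac14,\frac34$ on the four successive quarters. Then with positive probability no third ball is ever created, and $\mathcal E_T\ge cT$ for all $T\ge T_0$.
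>
> The constants $c>0$ and $T_0$ do not depend on the budget.

The source in (b) also satisfies the assumptions on the source in (a). On this one source, AUTO has linear excess for every schedule and every budget.

## V. Proofs

We use three simple facts.

First, the serving ball, the prediction and the decision to absorb are all determined before $y_t$ is read. Given these, $x_t$ and the past, a mistake has probability at least $\min\{\eta(x_t),1-\eta(x_t)\}$.

Second, consider an adapted sequence of $T$ events, which may depend on $T$. Almost surely, the number that occur differs from the sum of their conditional probabilities by $o(T)$. This follows from the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, and we refer to it as *concentration*.

Third, in AUTO any two balls present at the same time satisfy
$$R_j\le\|c_i-c_j\|\qquad\text{if $j$ is younger than $i$}.\tag{2}$$
Call a ball *$h$-large* if its birth radius exceeds $h$. By (2), the centers of the $h$-large balls in the model are more than $h$ apart.

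### A. Fixed centers

**Lemma 1.** Let $c_1,\dots,c_n$ be points of $\mathbb R^d$, with any norm, and let $R_1,\dots,R_n>0$ satisfy $R_j\le\|c_i-c_j\|$ for $i<j$. For $0<\delta<\frac12$, define the *cores*
$$Q_j=\big\{x:\ \|x-c_j\|\le\delta R_j,\ \ \|x-c_j\|\le\|x-c_i\|\text{ for all }i\big\}.$$
If $1<\lambda<1/(\frac12+\delta)$, the dilated cores $c_j+\lambda(Q_j-c_j)$ are pairwise disjoint. Consequently, if every point of a Borel set $E\subseteq\bigcup_jQ_j$ is within distance $r$ of a center, then
$$\operatorname{vol}(E)\le\lambda^{-d}\operatorname{vol}\big(E^{(\lambda-1)r}\big).$$

*Proof.* Suppose that $c_i+\lambda(a-c_i)=c_j+\lambda(b-c_j)$, where $i<j$, $a\in Q_i$ and $b\in Q_j$. Put $v=c_j-c_i$ and $w=b-c_j$. Then $\|w\|\le\delta\|v\|$, and
$$a-c_i=v/\lambda+w,\qquad a-c_j=-(1-1/\lambda)v+w.$$
Since $1/\lambda>\frac12+\delta$,
$$\|a-c_j\|\le(1-1/\lambda+\delta)\|v\|<(1/\lambda-\delta)\|v\|\le\|a-c_i\|.$$
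This contradicts $a\in Q_i$.

For the second claim, dilate each $E\cap Q_j$ about $c_j$. Volumes are multiplied by $\lambda^d$, the images are disjoint, and no point moves by more than $(\lambda-1)r$. ∎

A ball is *fresh* if it is not initial and has not yet served a round. Otherwise it is *used*. A round served by a fresh ball is a *first use*.

**Lemma 2.** For AUTO or AUTO-ADJ with any budget, there is a filtration $(\mathcal G_t)$ with the following properties. The instance $x_t$, the serving ball $s$, its center, and whether it is fresh are $\mathcal G_t$-measurable. The prediction $\hat y_t$ is $\mathcal G_{t+1}$-measurable. In a first use,
$$\mathbb P(\hat y_t=1\mid\mathcal G_t)=\eta(c_s).$$

*Proof.* The label of a birth round is stored in the new ball and has no other effect on the model. It is not read until that ball first serves a round, and until then the center does not move. We may therefore postpone drawing the label to that moment without changing the law of the process. Let $\mathcal G_t$ be generated by everything drawn in this order up to and including $x_t$. A fresh ball predicts its only label, which has not yet been drawn. ∎

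**Proof of Theorem 1(a).** By symmetry, assume $\mu(0<\eta<\frac12)>0$. Normalize volume so that the unit ball has volume 1. By inner regularity, there are a compact set $G$ of positive volume and constants $A,\nu>0$ such that, on $G$, the density lies in $[1/A,A]$ and $\nu\le\eta\le\frac12-\nu$. By (2), there is a constant $C$ such that, for $h\le1$, at most $Ch^{-d}$ of the $h$-large balls are centered in $G^1$.

All estimates below hold almost surely, and the $O(1)$ and $o(T)$ terms may depend on the realization. We ignore the finitely many rounds up to $\tau$.

*Step 1: many instances avoid the cores.* Take $\delta=1/8$ and $\lambda=3/2$. Choose $m_0$ with $\phi(m_0)\le\delta$, and $r\in(0,1]$ with $\operatorname{vol}(G^r)\le\frac98\operatorname{vol}(G)$. Let $E_t$ be the set of points of $G$ that, at the start of round $t$, lie in a core and within distance $r$ of a center. Lemma 1 gives
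$$\operatorname{vol}(E_t)\le\tfrac23\cdot\tfrac98\operatorname{vol}(G)=\tfrac34\operatorname{vol}(G).$$
Put $a=\operatorname{vol}(G)/(4A)$. By concentration, $x_t\in G\setminus E_t$ in at least $aT-o(T)$ rounds.

*Step 2: many instances are very close to a center.* Put
$$H=\frac{2(1+m_0)C}{\nu a},\qquad h=(H/T)^{1/d},$$
and let $T$ be large enough that $h\le r$. We count the mistakes in rounds with $x_t\in G\setminus E_t$ and $D_t>h$. These rounds are of three kinds.

- *Births.* Each creates an $h$-large ball centered in $G$, so there are at most $Ch^{-d}$ of them.
- *Absorptions with $D_t\le r$.* The serving ball is $h$-large and centered in $G^1$. Since $x_t$ is outside its core, $\phi(m_s)>\delta$, and so $m_s<m_0$. These rounds contain at most $m_0Ch^{-d}$ mistakes.
- *Absorptions with $D_t>r$.* The serving ball is $r$-large. Its center lies in a bounded set, because $D_t\le\|x_t-x_1\|$. There are finitely many such balls, and each has radius at most $r$ after finitely many mistakes. These rounds contain $O(1)$ mistakes.

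The total is at most $\nu aT/2+O(1)$. Each of these rounds is a mistake with conditional probability at least $\nu$, so there are at most $aT/2+o(T)$ of them. By Step 1, at least $aT/2-o(T)$ rounds have $x_t\in G$ and $D_t\le h$.

*Step 3: many balls are used.* Let $U$ be the number of balls centered in $G^h$ that are used by time $T$. Among the rounds just found, at most $U$ are first uses. In any round, the conditional probability that $x_t$ lies in $G$ and within distance $h$ of the center of an already used ball is at most $UAh^d$. Concentration gives
$$aT/2\le U+UAH+o(T).$$
With $c_0=a/(2+2AH)$, we obtain $N_T\ge U\ge c_0T-o(T)$.

*Step 4: first uses cause excess mistakes.* Fix $\epsilon>0$. The number of $\epsilon$-large balls is $o(T)$. Indeed, every bounded set contains finitely many of their centers, and the complement of a large bounded set has arbitrarily small probability. A first use with $D_t>\epsilon$ is either served by an $\epsilon$-large ball or creates one. Hence there are $o(T)$ such first uses.

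Consider the other non-initial balls counted by $U$. Once $h\le\epsilon$, both the center of such a ball and the instance at its first use lie in $G^{2\epsilon}$. Each instance is the center of at most one ball and the first use of at most one ball. So one of the two points lies outside $G$ for at most $2\mu(G^{2\epsilon}\setminus G)T+o(T)$ of these balls.

Let $\epsilon\to0$ along a sequence. Since $G$ is closed, at least $c_0T-o(T)$ first uses have both $x_t$ and $c_s$ in $G$. By Lemma 2 and concentration, at least $\nu c_0T-o(T)$ of them predict 1. In each of those rounds, the conditional probability of a mistake exceeds that of the Bayes classifier by at least $2\nu$. In no round is it smaller than that of the Bayes classifier. Concentration now gives
$$M_T\ge(\ell^*+2\nu^2c_0)T-o(T).\qquad∎$$

**Proof of Theorem 1(b).** If the label is almost surely constant, there is nothing to prove. Otherwise $\tau$ is almost surely finite. The rounds with $\eta(x_t)=\frac12$ contain $\ell^*T+o(T)$ mistakes. By symmetry and inner regularity, it suffices to consider a compact set $G\subseteq\{\eta=0\}$ on which the density is at most some $A$, and to show that $o(T)$ mistakes occur in $G$.

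Define $C$ as in part (a). Fix $r\in(0,1]$ and put $\beta=\mu(G^{2r}\setminus G)$. At most $\beta T+o(T)$ examples in $G^{2r}$ have label 1.

*Absorptions.* As in Step 2, balls whose current radius exceeds $r$ make $O(1)$ mistakes on examples they absorb from $G$. Now consider a ball that makes $j\ge1$ such mistakes while its radius is at most $r$. Each of them adds a label 0 to the ball. At the last one it still predicts 1, so it holds at least $\max\{1,j-1\}\ge j/2$ labels equal to 1.

These balls are centered in $G^r$. All their labels come from $G^{2r}$, except for finitely many collected by $r$-large balls before their radius fell to $r$ or below. Absorptions in $G$ therefore contain at most $2\beta T+o(T)$ mistakes.

*Births.* Fix $H>0$ and put $h=(H/T)^{1/d}$, with $T$ large enough that $h\le r$. At most $CT/H$ births in $G$ have $D_t>h$. A mistaken birth in $G$ with $D_t\le h$ is served by a ball that is centered in $G^r$ and holds a label 1. All but finitely many such balls obtained that label in $G^{2r}$, so there are at most $\beta T+o(T)$ of them. By concentration, at most $AH\beta T+o(T)$ instances in $G$ fall within distance $h$ of the center of a ball that is already of this kind.

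Altogether, the limiting frequency of mistakes in $G$ is at most $2\beta+C/H+AH\beta$. Let $r\to0$, so that $\beta\to0$, and then let $H\to\infty$. ∎

### B. Moving centers and budgets

Throughout this subsection the source is regular and noisy. The learner is either AUTO with any schedule, or AUTO-ADJ with $\phi(m)\le m^{-\alpha}$. The budget is arbitrary. The notation $\lesssim$ hides constants that depend only on the source and the schedule. Sums over balls range over the non-initial balls born by time $T$.

Put $n=\min\{B,T\}$, which bounds the model size, and let $k^*$ be the largest integer with $2^{k^*d}\le n$. Centers stay in the convex hull of $S$, so every birth radius is at most 1. For each $k\ge0$, partition $S$ into $P_k\lesssim2^{kd}$ Borel pieces of diameter at most $2^{-k-2}$. Each non-initial ball $s$ receives four attributes at birth.

- Its *scale* is the integer $k$ with $2^{-k-1}<R_s\le2^{-k}$.
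- Its *level* is $i_s=\max\{0,k^*-k\}$.
- Its *family* consists of the non-initial balls of scale $k$ born in the same piece of the $k$-th partition.
- Its *rank* $\kappa_s$ is one plus the number of members of its family in the model at the start of its birth round.

Let $N^{(i)}$ be the number of balls of level $i$.

**Lemma 3.** We have
$$\mathbb EN^{(i)}\lesssim T2^{-id/2}\quad\text{for all }i\ge0,\qquad\qquad\mathbb E\sum_s\sqrt{\kappa_s}\lesssim T.$$
Without a budget, each family has expected size $O(1)$.

*Proof.* We first single out certain balls, called *anchors*, that never move more than $R_s/4$ from their birthplace. For AUTO, every ball is an anchor, and we put $q=1$.

For AUTO-ADJ, attach to each ball, in order of birth, its own sequence $\xi_1,\xi_2,\dots$ of independent uniform variables on $[0,1]$. When the ball absorbs its $j$-th example, generate the label so that a mistake occurs exactly when $\xi_j$ is at most the conditional probability of a mistake. This gives the correct law. Put $Z_j=\mathbb I\{\xi_j\le\nu\}$, so that $Z_j=1$ forces a mistake. For an integer $J$, declare the ball an anchor if
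$$Z_1=\dots=Z_J=1\qquad\text{and}\qquad Z_1+\dots+Z_j\ge\nu j/2\quad\text{for all }j.$$
This event has probability $q>0$, because a random walk with positive drift has a positive chance of never going below its starting point.

The $l$-th move of an anchor happens at an absorption $j\ge l$ with $Z_j=0$. At that time $m_s\ge\max\{J,\nu l/2\}$. The total distance it travels is therefore at most
$$R_s\sum_{l\ge1}\frac{\max\{J,\nu l/2\}^{-\alpha}}{l+1}.$$
By dominated convergence, we can fix $J$ so that this is at most $R_s/4$.

The sequence attached to a ball is not read before its birth. So for any nonnegative quantities $g_s$ determined at birth,
$$\mathbb E\sum_sg_s=\frac1q\,\mathbb E\sum_{s\text{ anchor}}g_s.\tag{3}$$

While an anchor of scale $k$ is in the model, every point of its piece is within distance $2^{-k-2}+2^{-k-2}=2^{-k-1}$ of its center. No member of its family can be born during that time, including the round in which the anchor is deleted. In particular, a family has at most one anchor at a time. Without a budget it has at most one anchor ever, and (3) bounds its expected size by $1/q$.

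Next we account for deletions. Let $w_s$ be the value of $m_s+1$ when $s$ is deleted. Each round adds at most one to the sum of these values, so $\sum_sw_s\le T$. Condition on all the attached sequences, which are independent of the deletion coins. In a deletion round, ball $s$ is chosen with probability at most $(m_s+1)/B$.

Suppose that, just before each deletion, the anchors in the model are assigned nonnegative values with sum at most $\Gamma$. Let $v_s$ be the value of anchor $s$ when it is deleted. Each deletion contributes at most $\Gamma/B$ in expectation to $\sum v_s/w_s$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{\text{deleted anchors}}\sqrt{v_s}\le\Big(\mathbb E\sum w_s\cdot\mathbb E\sum\frac{v_s}{w_s}\Big)^{1/2}\le T\sqrt{\Gamma/B}.\tag{4}$$
If $B=\infty$, the sum on the left is empty.

The bound on $N^{(0)}$ is trivial. For $1\le i\le k^*$, put $k=k^*-i$, and assign value 1 to the anchors of scale $k$ and 0 to the others. Then (4) applies with $\Gamma=P_k\lesssim n2^{-id}$. At most $P_k$ anchors of scale $k$ remain at the end. By (3),
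$$\mathbb EN^{(i)}\lesssim P_k+T\sqrt{P_k/n}\lesssim T2^{-id/2}.$$
There are no balls of level above $k^*$.

For the ranks, assign to each anchor the number of other members of its family currently in the model. These values sum to at most $B$, so the left side of (4) is at most $T$. For an anchor that is never deleted, let $v_s$ be its value at the end. These final values are integers with sum at most $T$.

For every anchor, $\kappa_s-1-v_s$ is the number of other members of its family deleted during its lifetime, counting its birth round. Anchors of the same family have disjoint lifetimes, so $\sum(\kappa_s-v_s)\le2T$. Since $\sqrt{\kappa_s}\le(\kappa_s-v_s)+\sqrt{v_s}$, we get
$$\mathbb E\sum_{s\text{ anchor}}\sqrt{\kappa_s}\le4T.$$
Applying (3) finishes the proof. ∎

The next lemma shows that a constant birth rate forces linear excess, even though fresh balls may be deleted.

**Lemma 4.** For every $\beta>0$ there are $c>0$ and $T_0$, independent of the budget, such that $T\ge T_0$ and $\mathbb EN_T\ge\beta T$ imply $\mathcal E_T\ge cT$.

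*Proof.* By Lemma 3, there is a constant $i_0$ with $\sum_{i>i_0}\mathbb EN^{(i)}\le\beta T/2$. Put $h=2^{i_0-k^*}$ and $H=A2^{(i_0+1)d}$. The expected number of births with $D_t\le h$ is at least $\beta T/2-2$. Also, $\mu(\mathcal B(z,h))\le H/n$ for all $z$.

Let $U$ be the number of balls used by time $T$, including deleted ones. Let $V_t$ be the number of used balls in the model at the start of round $t$. We claim that
$$\mathbb E\sum_{t\le T}V_t\,\mathbb I\{t\text{ is a birth}\}\le2n\,\mathbb EU.\tag{5}$$
There are at most $n$ births without a deletion, and each has $V_t\le U$. Deletions occur only if $B=n$. Fresh balls have the smallest possible deletion weight, so a deletion removes one of the $V_t$ used balls with probability at least $V_t/n$. A ball is deleted at most once, so births with a deletion also contribute at most $n\,\mathbb EU$. This proves (5).

Let $\pi_t$ be the probability, given the past, that round $t$ is a birth with $D_t\le h$ served by an already used ball. Then $\pi_t\le HV_t/n$. By (5),
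$$\mathbb E\sum_t\pi_t^2\le\frac Hn\,\mathbb E\sum_t\pi_tV_t\le2H\,\mathbb EU.$$
At most $U$ births are first uses. Hence
$$\beta T/2-2\le\mathbb EU+\mathbb E\sum_t\pi_t\le\mathbb EU+\sqrt{2HT\,\mathbb EU}.$$
It follows that, for some $c_1>0$ and all large $T$, the expected number of first uses is at least $c_1T$.

Since $\mu(\eta=\frac12)=0$, there is $\gamma>0$ with $\mu(|2\eta-1|<\gamma)\le c_1/2$. By Lemma 2, a first use disagrees with $y^*(x_t)$ with conditional probability at least $\nu$. Now (1) gives $\mathcal E_T\ge\nu\gamma c_1T/2$. ∎

**Proof of Theorem 2.** By Lemma 4, it suffices to bound $\beta=\mathbb EN_T/T$ below by a constant.

In cases (i) and (ii), put $b=0$. In case (iii), choose $b$ with $1/(\alpha d)<b<\frac12$. For each family and each round,
$$\mathbb E\sum_{\text{members $s$ in the model}}\kappa_s^{-b\alpha d}\lesssim1.\tag{6}$$
In case (i), this holds because at most one member is present. In case (ii), it is the last statement of Lemma 3. In case (iii), the $j$-th oldest member present has rank at least $j$, and $b\alpha d>1$.

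Put $\zeta=d(1-2b)/8$. For a constant $\theta\ge1$ to be chosen, give each non-initial ball the threshold
$$\theta_s=\theta\,2^{\zeta i_s}\kappa_s^b.$$
Call the ball *ripe* once $m_s\ge\theta_s$. A ripe ball of scale $k$ absorbs the next instance with conditional probability at most $A2^{-kd}\theta_s^{-\alpha d}$.

The model has at most $n$ balls of scale above $k^*$, and each has $2^{-kd}<1/n$. For the other scales we sum (6) over the families. In any round, the probability of absorption by a ripe ball is thus at most a constant times
$$\theta^{-\alpha d}+\sum_{k=0}^{k^*}P_k2^{-kd}\big(\theta2^{\zeta(k^*-k)}\big)^{-\alpha d}\lesssim\theta^{-\alpha d}.$$
Fix $\theta$ so that this probability is at most $\frac12$.

The initialization is negligible. We have $\mathbb E\tau\le1+1/\nu$. In expectation, an initial ball absorbs at most $(\sqrt T+1)/\nu$ examples while $m_s<\sqrt T$, and at most $AT^{1-\alpha d/2}$ afterwards.

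So for large $T$, uniformly in $B$, at least $T/4$ rounds in expectation are births or absorptions by unripe non-initial balls. Each is a mistake with conditional probability at least $\nu$. Ball $s$ accounts for at most $1+\lceil\theta_s\rceil\le3\theta_s$ of these mistakes, counting its birth round. Therefore
$$\frac{\nu T}4\le3\theta\sum_{i\ge0}2^{\zeta i}\,\mathbb E\sum_{s:\,i_s=i}\kappa_s^b.\tag{7}$$

By Lemma 3,
$$\mathbb EN^{(i)}\lesssim T\min\{\beta,2^{-id/2}\}\le T\beta^{1/2}2^{-id/4}.$$
Hölder's inequality and the bound on the ranks give
$$\mathbb E\sum_{s:\,i_s=i}\kappa_s^b\le\big(\mathbb EN^{(i)}\big)^{1-2b}\Big(\mathbb E\sum_s\sqrt{\kappa_s}\Big)^{2b}\lesssim T\beta^{(1-2b)/2}\,2^{-2\zeta i}.$$
Substituting in (7) and summing the geometric series yields $1\lesssim\beta^{(1-2b)/2}$, as required. ∎

**Proof of Theorem 3.** (a) Choose $m_0$ with $\delta=\phi(m_0)<\frac12$, and fix $\lambda$ as in Lemma 1. Property (2) holds under any budget. Birth radii are at most 1, so every point of a core is within distance $\delta$ of its center.

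Apply Lemma 1 to the part $E$ of the support that lies in the cores. The support is a ball of radius $\frac12$, so
$$\mu(E)\le\left(\frac{1+2\delta(\lambda-1)}\lambda\right)^d=:1-a.$$
Here $a>0$, because $2\delta<1$ and $\lambda>1$.

A round whose instance is outside the cores is either a birth or an absorption by a ball with $m_s<m_0$. Such rounds contain at most $(1+m_0)N_T$ mistakes. Hence
$$(1+m_0)\,\mathbb EN_T\ge\nu a(T-\mathbb E\tau),$$
and Lemma 4 applies.

(b) With probability $5/128$, we have $x_1<\frac14$, $x_2>\frac34$ and $y_1\ne y_2$. The initial balls then have birth radius $R>\frac12$, and their radii never fall below $R/2$. Every point of $[0,1]$ is within distance $R/2$ of its nearest center, so no birth ever occurs.

In every later round, the classifier is constant on each of two intervals that partition $[0,1]$. Any such classifier disagrees with $y^*$ on a set of measure at least $\frac14$. Since $|2\eta-1|=\frac12$, equation (1) gives $\mathcal E_T\ge\frac5{128}\cdot\frac{T-2}8$. ∎

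## VI. Sublinear Model Size

The lower bounds exploit the fact that a ball opens space for a new one after a bounded number of mistakes, however small the ball is. Algorithm 2 instead makes a birth at distance $r$ cost about $r^{-2}$ updates. It starts every ball at radius 1, and resets the serving ball after a birth. The inverse square root radius is borrowed from the zooming algorithm for bandits [15], and the local learner is online gradient descent [16].

> **Algorithm 2: RENEW**
>
> Each ball has a fixed center $c_s$, a counter $m_s$, a probability $p_s$, and radius $\varepsilon_s=(m_s+1)^{-1/2}$. In round 1, predict arbitrarily and create a ball at $x_1$ with $m=0$ and $p=y_1$. In each later round $t$:
>
> 1. Let $s$ be the ball with the nearest center, at distance $D_t$. Predict 1 with probability $p_s$.
> 2. If $p_s=y_t$, change nothing.
> 3. Otherwise, if $D_t\le\varepsilon_s$, replace $p_s$ by $p_s+\varepsilon_s(2y_t-1)$ clipped to $[0,1]$, and increase $m_s$ by one.
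> 4. Otherwise, create a ball at $x_t$ with $m=0$ and $p=y_t$. Reset $m_s$ to 0 and round $p_s$ to 0 or 1.

> **Theorem 4.** Take any binary stream of length $T$ in a metric space. Suppose that its instances have diameter at most 1 and, for every $\epsilon\in(0,1]$, are covered by at most $C_S\epsilon^{-d}$ balls of radius $\epsilon$. Run RENEW and put $V=\min\{T,\,1+4\,\mathbb EM_T\}$. Then, for every $L>0$,
> $$N_T\le(C_S+8)\,V^{\frac d{d+2}},\qquad R_L(T)\le(4+3L)\sqrt{C_S+8}\;V^{\frac{d+1}{d+2}}.$$

The exponent is that of BASE, not the minimax one. However, RENEW needs no bound on $C_S$ and no estimate of $d$, and both guarantees improve when it makes few mistakes. In particular, it is consistent on every regular noisy source.

*Proof.* On a fixed stream, the model evolves deterministically. Call an execution of step 3 an *update*. Split the life of each ball into *periods* at its resets. There are at most $2N_T$ periods.

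*Number of updates.* Consider a period with $m\ge1$ updates. Its $j$-th update has step size and radius $\varepsilon_j=j^{-1/2}$. Let $p_j$ be the probability before this update, $y_j$ its label, and $p_{j+1}$ the probability after it. Put
$$\ell_j=|p_j-y_j|=\tfrac12-(2y_j-1)\big(p_j-\tfrac12\big),\qquad\Lambda=\sum_{j=1}^m\ell_j,\qquad\Phi_j=\big(p_j-\tfrac12\big)^2.$$
If $0<p_{j+1}<1$, there was no clipping, and expanding the square gives
$$\ell_j\ge\frac12-\frac{\Phi_{j+1}-\Phi_j}{2\varepsilon_j}.$$
If $p_{j+1}\in\{0,1\}$, then $\Phi_{j+1}\ge\Phi_j$, and the same inequality holds without the term $\frac12$.

Let $e$ be the number of updates of the second kind. Since $p_1\in\{0,1\}$, at least $e$ updates start from 0 or 1. Each of those has loss 1, so $e\le\Lambda$. Summation by parts gives $\sum_j(\Phi_{j+1}-\Phi_j)/(2\varepsilon_j)\le\sqrt m/8$. Thus
$$\Lambda\ge\frac{m-\Lambda}2-\frac m8,$$
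that is, $m\le4\Lambda$. Summing over periods, the total number of updates is at most $V$.

*Model size.* Put $\epsilon=V^{-1/(d+2)}$. The first ball and those born with $D_t>2\epsilon$ have centers more than $2\epsilon$ apart, so there are at most $C_S\epsilon^{-d}$ of them.

Since $D_t\le1$, each execution of step 4 ends a period with $m\ge1$ updates. This gives $N_T\le V+1\le2V$. If moreover $D_t\le2\epsilon$, then $m+1>1/(4\epsilon^2)$, and so $m>1/(8\epsilon^2)$. There are at most $8\epsilon^2V$ such births. Adding the two counts gives the bound on $N_T$.

*Regret.* Fix an $L$-Lipschitz $f$ with values in $[0,1]$. Rounds handled by step 2 have zero loss, and rounds that create a ball cost at most $N_T$ in total.

For linear losses with slopes in $[-1,1]$, projected gradient descent on $[0,1]$ with nonincreasing steps has regret at most $\frac1{2\varepsilon_m}+\frac12\sum_j\varepsilon_j$ against any constant [16]. In a period with $m$ updates, the regret against $f(c_s)$ is therefore at most $\frac32\sqrt m$. Replacing $f(c_s)$ by $f(x_t)$ adds at most $L\sum_j\varepsilon_j\le2L\sqrt m$. By the Cauchy–Schwarz inequality over the periods, and since $N_T\le2V$,
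$$R_L(T)\le N_T+\big(\tfrac32+2L\big)\sqrt{2N_TV}\le(4+3L)\sqrt{N_TV}.$$
The bound on $N_T$ completes the proof. ∎

## VII. Conclusion and Future Works

The regret guarantee of BASE has no sublinear counterpart for AUTO or AUTO-ADJ. With the published schedule, both create balls at a constant rate on every regular noisy source, and both stay a constant away from the Bayes error. For AUTO, no nonincreasing schedule and no budget gives consistency on all sources, even on the line. A parameterless, mistake-driven cover can nevertheless attain the rate of BASE, if finer balls require more evidence.

Two cases with moving centers remain open. The first is AUTO-ADJ with a finite budget when $\alpha d\le2$, where our bound on the ranks is too weak. The second is AUTO-ADJ with schedules that decay more slowly than any power. It would also be useful to determine the limiting error of AUTO, if the limit exists, and to compare it with that of $k$-NN for small $k$. We have not evaluated RENEW empirically.
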